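# The Minimax Cost of an Unknown Sparse Selection Index in Estimating a Sample-Selection Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh (2017) estimates the intercept of a sample-selection model by smoothing over the ranks of the selection index. That paper argues that the optimal rate is $n^{-p/(2p+1)}$ however thin the tail of the selection error is relative to that of the index. This paper shows that the tails matter once the index has to be learned.

Suppose that the outcome slopes are known, the disturbances are independent of the covariates, the observed outcome has $\nu\ge2$ bounded conditional moments, and its regression on the rank has $p\ge2$ bounded derivatives. Suppose also that the probability of non-selection at upper rank $t$ lies between multiples of $t^\alpha$ and $t$ and satisfies a hazard-ratio condition. Let the index have $s$ free nonzero coefficients among $l$, with $s\log l=o(n)$ and $l\ge s^2n^\delta$ for some $\delta>0$. The minimax rate over all covariate distributions with a continuously distributed index is then
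$$
n^{-\frac{p}{2p+1}}+\Big(\frac{s\log l}{n}\Big)^{\frac{p}{p+\kappa}},\qquad \kappa=\min\Big\{\alpha,\ 1+\frac{\alpha}{\nu},\ 1+\frac{p}{\nu-1}\Big\}.
$$
A two-step rank estimator attains this rate. If independence is weakened to mean independence and only the upper tail restriction is kept, then with two moments no estimator improves on $n^{-1/4}$ uniformly over covariate distributions. This holds for every $p$, even with two covariates whose coefficients are known to within $n^{-1/2}$.

JEL *Classification:* C14, C34, C55

## 1 Introduction

The subject of this paper is the intercept $\theta_0$ in the selection model (Heckman, 1979)
$$
Y^*=\theta_0+X^\top\beta_0+U,\qquad D=1\{Z^\top\gamma_0\ge V\},\qquad Y=DY^*. \tag{1}
$$
The data are $n$ independent copies of $(D,X,Z,Y)$, and the distribution of $(U,V)$ is unknown. Wage decompositions and average treatment effects both depend on $\theta_0$.

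Without parametric restrictions, $\theta_0$ is identified from individuals whose index $Z^\top\gamma_0$ is so large that they are almost certain to be selected (Chamberlain, 1986). The estimators of Heckman (1990) and Andrews and Schafgans (1998) average over these individuals. Their rates depend on the tails of the index and of $V$; see also Khan and Tamer (2010).

Goh (2017), building on Yang (1981) and Stute (1984), replaces the index by its rank. This makes $\theta_0$ the boundary value of a regression with a uniform design. If that regression has $p$ derivatives, the usual rate $n^{-p/(2p+1)}$ appears, and the tails play no part in it. Pan (2023) and Arulampalam, Corradi and Gutknecht (2023) develop related estimators. This approach starts from a $\sqrt n$-consistent estimate of $\gamma_0$, whose error is treated as negligible.

This paper determines how far the tail-free rate extends when the index is unknown and the distribution of $Z$ is unrestricted. Let $\gamma_0\in\mathbb R^l$ have at most $s$ free nonzero entries, and put $d_n=s\log(nl)$. Under Assumptions 1 and 2 below, and provided that $d_n/n\to0$, I construct an estimator with error of order
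$$
r_n=n^{-\frac{p}{2p+1}}+\Big(\frac{d_n}{n}\Big)^{\frac{p}{p+\kappa}},\qquad \kappa=\min\Big\{\alpha,\ 1+\frac{\alpha}{\nu},\ 1+\frac{p}{\nu-1}\Big\}. \tag{2}
$$
Here $\nu$ is the number of outcome moments, and $\alpha\in[1,\infty]$ limits how thin the tail of $V$ may be relative to that of the index.

The main result is a matching lower bound for $l\ge s^2n^\delta$, with no logarithmic gap. In that range the rate $n^{-p/(2p+1)}$ is achievable exactly when $d_n=O(n^{(p+1-\kappa)/(2p+1)})$. With a known index, it is the optimal rate for every $\alpha$. A thin tail for $V$ is usually regarded as favourable, since it reduces selection bias. But it also makes non-participants rare near the top of the ranking, and the ranking can be learned only from who drops out.

A second result concerns fixed dimension. Goh (2017) assumes only that $U$ is mean independent of $Z$. I show that in this case, absent a lower restriction on the tail of $V$, smoothness in the rank does not improve the worst-case rate exponent at all.

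The closest work on the first stage is as follows. Zhu (2014) gives upper and lower bounds for high-dimensional selection models. These concern the slopes and the selection correction, which absorbs the intercept. Mammen, Rothe and Schienle (2012) and Wu et al. (2026) bound the errors of particular estimators of a regression on a generated covariate. The latter, whose model differs from this one, leave minimax lower bounds open. I know of no earlier lower bound of the form (2).

Section 2 defines the estimator, and Section 3 establishes its optimality. Section 4 gives the example under mean independence, and Section 5 concludes. The appendix contains the proofs.

## 2 The New Estimator

Let $F_0$ be the distribution function of $Z^\top\gamma_0$, and define
$$
T=1-F_0(Z^\top\gamma_0),\qquad R=1-F_0(V),\qquad W^*=\theta_0+U,\qquad W=DW^*.
$$
I treat $\beta_0$ as known, so that $W=D(Y-X^\top\beta_0)$ is observed; see the end of this section. Let $\Gamma$ be the set of vectors in $\mathbb R^l$ with first entry one and at most $s$ other nonzero entries. The integers $1\le s<l$ may depend on $n$.

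**Assumption 1.**

(a) The observations are iid, $\gamma_0\in\Gamma$, and $F_0$ is continuous.

(b) $(U,V)$ is independent of $Z$, and $E[U]=0$.

It follows that $T$ is uniform on $[0,1]$ and that $D=1\{T\le R\}$ almost surely. The probability of non-selection and the mean of $W$ at $T=t$ are
$$
\pi(t)=P[R<t],\qquad m(t)=E[W^*1\{R\ge t\}].
$$
In particular $m(0)=\theta_0$. In the notation of Goh (2017), $m(t)=m_{F_0}(1-t)$ and $\pi'(t)=r_Q(1-t)$.

Fix an integer $p\ge2$ and constants $\nu\in[2,\infty)$, $\alpha\in[1,\infty]$ and $M\ge3$.

**Assumption 2.**

(a) $m$ is $p$ times differentiable on $[0,1/M]$, with $|m^{(j)}|\le M$ there for $1\le j\le p$.

(b) $E[|W^*|^\nu1\{R\ge t\}]\le M^\nu P[R\ge t]$ for all $t\in[0,1]$.

(c) $R$ has a density bounded by $M$.

(d) On $(0,1/M]$, $\pi(t)\ge t^\alpha/M$ and $\pi(t)/t^{1/M}$ is nondecreasing. (Here $t^\infty=0$.)

Parts (a) and (c) are uniform versions of the smoothness and tail conditions on which Goh's argument rests. Part (b) bounds the conditional moments of observed outcomes. When densities exist, the monotonicity in (d) says that the hazard rate of $V$ is at least $1/M$ times that of the index in the upper tail. For large $M$, parts (c) and (d) hold in both of Goh's simulation designs, with the parameter that is called $\alpha$ there.

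Let $\Psi_n$ be the set of all specifications that satisfy both assumptions. It includes the choice of the distribution of $Z$, on which no moment or rank condition is imposed. The vector $\gamma_0$ need not be identified.

Sort the sample in decreasing order of $Z_i^\top\gamma$, breaking ties by sample label. Let $\tau_i(\gamma)$ be the position of observation $i$. Choose an even integer $b$, and put $h=b/n$ and $w_j=(1-j/b)_+$. The first step seeks an index that places few non-participants near the top:
$$
\hat\gamma_n\in\arg\min_{\gamma\in\Gamma}Q(\gamma),\qquad Q(\gamma)=\sum_{i=1}^n(1-D_i)\,w_{\tau_i(\gamma)}. \tag{3}
$$
The minimizer is chosen using only the pairs $(D_i,Z_i)$. This is a rank criterion in the tradition of Han (1987) and Cavanagh and Sherman (1998), concentrated on the top of the list as in Clémençon and Vayatis (2007).

The second step is Goh's rank smoother with a particular boundary kernel:
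$$
\hat\theta_n=\frac1b\sum_{i=1}^nK\Big(\frac{\tau_i(\hat\gamma_n)}{b}\Big)W_i. \tag{4}
$$
Here $K$ is Lipschitz on $[0,\infty)$, constant on $[0,1/2]$ and zero on $[1,\infty)$. It satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<p$. One example is $(u-1/2)_+(1-u)_+$ times the polynomial of degree less than $p$ that solves these $p$ equations. The flat part makes the order within the top $b/2$ positions irrelevant.

**Theorem 1.** *If $h\to0$ and $b/d_n\to\infty$, then uniformly over $\Psi_n$,*
$$
\hat\theta_n-\theta_0=O_p\Big(\frac1{\sqrt{nh}}+h^p+\frac{d_n}{nh^\kappa}\Big).
$$

**Corollary 1.** *Under the conditions of Theorem 1, take any sequence of specifications in $\Psi_n$ along which $U$ has a fixed distribution with variance $\sigma^2>0$. If $\sqrt{nh}\,\{h^p+d_n/(nh^\kappa)\}\to0$, then*
$$
\sqrt{nh}\,(\hat\theta_n-\theta_0)\overset{d}{\to}N\Big(0,\ \sigma^2\!\int K^2\Big).
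$$

A bandwidth of this kind exists whenever $d_n=o(n^{(p+1-\kappa)/(2p+1)})$. It suffices to let $hn^{1/(2p+1)}$ tend to zero slowly.

Theorem 1 remains true when $\beta_0$ is replaced by a uniformly $\sqrt n$-consistent estimator, provided that $E\|X\|^2$ is bounded. By the Cauchy–Schwarz inequality, this changes (4) by at most a constant times $b^{-1/2}(\sum_i\|X_i\|^2)^{1/2}\|\hat\beta_n-\beta_0\|=O_p(b^{-1/2})$.

## 3 Rate Optimality

The criterion is minimax convergence in probability, in the spirit of Stone (1980). Call a sequence $a_n$ a *lower bound* over $\Psi_n$ if, for some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{\Psi_n}P\big[|\theta_n-\theta_0|\ge ca_n\big]\ge\tfrac14,
$$
where the infimum is over all estimators. Call $a_n$ *achievable* if some estimator satisfies
$$
\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{\Psi_n}P\big[|\theta_n-\theta_0|>Ca_n\big]=0.
$$
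A sequence with both properties is the *optimal rate*.

**Theorem 2.**

*(i) The sequence $n^{-p/(2p+1)}$ is a lower bound over $\Psi_n$, even if $\gamma_0$ is known.*

*(ii) Suppose that $d_n/n\to0$ and that $l\ge s^2n^\delta$ for a fixed $\delta>0$. Then $(d_n/n)^{p/(p+\kappa)}$ is a lower bound over $\Psi_n$. It holds on a subset of $\Psi_n$ in which the distributions of $Z$, of the index and of $V$ are known, and every entry of $Z$ is bounded by one.*

The construction behind (ii) explains the exponent. A fraction $\epsilon$ of the top $nh$ individuals is misplaced, and only the true index reveals which ones. The sample contains information of order $n\epsilon h\,\pi(h)$ about this pattern. The pattern stays hidden while that quantity is a small multiple of $d_n$.

The misplacement shifts the apparent intercept by $\epsilon B$, where $B$ is the variation of $m$ on $[0,h]$. The derivative and moment bounds allow $B$ to be of order $\min\{h,\pi(h)^{1-1/\nu}\}$, and smoothness allows a shift of order $h^p$. Taking $\pi(h)$ as small as these constraints permit gives $h^{p+\kappa}\asymp d_n/n$.

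**Theorem 3.** *Suppose that $d_n/n\to0$. Let $b$ be the smallest even integer not less than $n\max\{n^{-1/(2p+1)},(d_n/n)^{1/(p+\kappa)}\}$. Then $\hat\theta_n$ achieves the rate $r_n$ in (2) over $\Psi_n$. If $\gamma_0$ is known, $n^{-p/(2p+1)}$ is achievable.*

Together the two theorems give the main result.

**Corollary 2.** *If $d_n/n\to0$ and $l\ge s^2n^\delta$ for some $\delta>0$, then $r_n$ is the optimal rate over $\Psi_n$. In this range $n^{-p/(2p+1)}$ is achievable if and only if*
$$
s\log l=O\big(n^{(p+1-\kappa)/(2p+1)}\big).
$$

The table shows the case $p=\nu=2$. The first four values of $\alpha$ are those of Goh's simulations.

| $\alpha$ | 1 | 1.25 | 1.5 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|---|
| Exponent of $d_n/n$ in $r_n$ | 2/3 | 8/13 | 4/7 | 1/2 | 4/9 | 2/5 |
| Largest order of $s\log l$ compatible with $n^{-2/5}$ | $n^{0.4}$ | $n^{0.35}$ | $n^{0.3}$ | $n^{0.2}$ | $n^{0.1}$ | none |

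Theorem 3 also covers fixed $l$, where $d_n$ is of order $\log n$. It then gives the rate $n^{-p/(2p+1)}$ uniformly over $\Psi_n$ whenever $\nu>2$ or $\alpha<2p$. No $\sqrt n$-consistent estimator of $\gamma_0$ is needed.

## 4 An Example under Mean Independence

Assumptions 1(b) and 2(d) go beyond what Goh (2017) imposes. This section shows that they cannot both be dropped.

Let $\Psi_n^{\rm MI}$ consist of the specifications for which:

- Assumptions 1(a) and 2(c) hold, $V$ is independent of $Z$, and $E[U\mid Z]=0$;
- Assumption 2(a) holds for a version of $m(t)=E[W\mid T=t]$;
- $E[|W^*|^\nu\mid Z]$ and $E[|W^*|^\nu\mid D=1,Z]$ are at most $M^\nu$.

**Theorem 4.** *Let $l\ge2$ and $s\ge1$ be fixed. The following hold over $\Psi_n^{\rm MI}$.*

*(i) If $\gamma_0$ is known, $n^{-p/(2p+1)}$ is achievable.*

*(ii) For every $p$, $n^{-(\nu-1)/(3\nu-2)}$ is a lower bound. This is so even if $\gamma_0$ is known to be one of two vectors a distance $n^{-1/2}$ apart.*

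*(iii) With $\gamma_0$ unknown, the rate in (ii) is achievable if $\nu>2$, and $(\log n/n)^{1/4}$ is achievable if $\nu=2$.*

The bound in (ii) is $n^{-1/4}$ when $\nu=2$, and it is always slower than $n^{-1/3}$. The example uses a distribution of $Z$ that changes with $n$, so it is a statement about uniformity over covariate distributions. Accurate coefficients do not imply accurate ranks unless $Z$ is restricted, and where $\pi$ is flat the selection indicators cannot correct the ranks.

## 5 Conclusion

Under Assumptions 1 and 2, ranking a known index removes the tails from the optimal rate. Learning a sparse index brings them back through the exponent $\kappa$, and (2) gives the exact cost when $l\ge s^2n^\delta$.

The lower bounds are worst-case over covariate distributions, and particular designs may allow faster rates. Optimality of (2) is not established for a dense index of growing dimension. A logarithmic gap remains for fixed $l$ when $\nu=2$ and $\alpha\ge2p$. Finally, (3) is a combinatorial problem for which no efficient algorithm is claimed, and beyond the threshold of Corollary 2 the optimal bandwidth depends on $\kappa$.

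## A Appendix

Throughout, $n$ is large and $d=d_n$. Constants $C$ and $c$ depend only on $p,\nu,\alpha,M,K$ and $\delta$, and all $O_p$ statements are uniform over the class in question. Put
$$
\bar\alpha=\frac{p\nu}{\nu-1},\qquad \alpha_*=\min\{\alpha,\bar\alpha\},\qquad\text{so that}\qquad \kappa-1=\min\Big\{\alpha_*-1,\ \frac{\alpha_*}{\nu}\Big\}.
$$

### A.1 Two preliminary lemmas

For a permutation $\tau$ of $\{1,\dots,n\}$, let
$$
J_i=\{j<b:\ \min(i,\tau_i)\le j<\max(i,\tau_i)\},\qquad n_i=|J_i|=b\,|w_{\tau_i}-w_i|.
$$
Since $\sum_jw_j=(b-1)/2$, we have $\sum_in_i\le b^2$.

**Lemma 1.** *For any numbers $x_i$, and any numbers $k_j$ that vanish for $j\ge b$,*
$$
\sum_ix_i(k_{\tau_i}-k_i)=\sum_i\operatorname{sgn}(\tau_i-i)\sum_{j\in J_i}(x_i-x_j)(k_{j+1}-k_j).
$$

*Proof.* With $x_i$ in place of $x_i-x_j$, the inner sum telescopes and gives the left side. For each $j$, the number of $i$ with $i\le j<\tau_i$ equals the number with $\tau_i\le j<i$. The terms in $x_j$ therefore cancel. ∎

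The population version of this cancellation for a single cutoff is Proposition 1 of Clémençon and Vayatis (2007).

Two inequalities will be used repeatedly. Hölder's inequality and Assumption 2(b) at $t=0$ give
$$
|m(t)-m(t')|\le M|\pi(t)-\pi(t')|^{1-1/\nu}. \tag{5}
$$
Assumption 2(d) and concavity of $x^{1/M}$ give, for $0<t\le t'\le1/M$,
$$
\pi(t')-\pi(t)\ge\pi(t')\big\{1-(t/t')^{1/M}\big\}\ge\frac{\pi(t')(t'-t)}{Mt'}. \tag{6}
$$

**Lemma 2.** *For small $h$, all $t'\in[h/16,2h]$ and all $t\in(0,1]$,*
$$
|m(t)-m(t')|\le C\big\{h^p+h^{1-\kappa}|\pi(t)-\pi(t')|\big\}.
$$

*Proof.* Write $x=|\pi(t)-\pi(t')|$. If $\alpha\ge\bar\alpha$, then $\kappa-1=p/(\nu-1)$. Considering $x\le h^{\bar\alpha}$ and $x>h^{\bar\alpha}$ separately gives $x^{1-1/\nu}\le h^p+h^{1-\kappa}x$, and (5) finishes this case.

Now let $\alpha<\bar\alpha$ and $u=\max(t,t')$. If $u>1/M$, then $x\ge M^{-1-\alpha}-2Mh\ge c$, and (5) again suffices.

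If $u\le1/M$, let $P$ be the Taylor polynomial of $m-\theta_0$ at zero of degree $p-1$. On $[0,u]$ we have $|m-\theta_0-P|\le Mu^p$ and $|m'-P'|\le Mu^{p-1}$. Moreover $u^p\le u^{\alpha(1-1/\nu)}\le C\pi(u)^{1-1/\nu}$. Hence (5) gives $\sup_{[0,u]}|P|\le C\pi(u)^{1-1/\nu}$. Markov's inequality for polynomials gives $u\sup_{[0,u]}|P'|\le2p^2\sup_{[0,u]}|P|$. Combining this with $|m'|\le M$,
$$
u\sup_{[0,u]}|m'|\le C\min\{u,\ \pi(u)^{1-1/\nu}\}.
$$
By (6), $|t-t'|/u\le Mx/\pi(u)$. Therefore
$$
|m(t)-m(t')|\le Cx\min\Big\{\frac{u}{\pi(u)},\ \pi(u)^{-1/\nu}\Big\}\le Cx\min\{u^{1-\alpha},u^{-\alpha/\nu}\}=Cx\,u^{1-\kappa}.
$$
The result follows because $u\ge h/16$. ∎

### A.2 Proof of Theorem 1

Relabel the sample so that $T_1<\dots<T_n$, and put $T_0=0$. Then $\tau(\gamma_0)$ is the identity. Write $\pi_i=\pi(T_i)$, $m_i=m(T_i)$, $K_j=K(j/b)$ and $\hat\tau=\tau(\hat\gamma_n)$.

Let $\Omega$ be the event that $T_b\le2h$ and that
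$$
T_j-T_i\ge\frac{j-i}{8n}\quad\text{whenever } 0\le i<j\le n \text{ and } j-i\ge3\log n.
$$
The first requirement fails with probability at most $2/b$, by Chebyshev's inequality. For the second, $T_{i+k}-T_i$ is distributed as $T_k$, and
$$
P\big[T_k\le k/(8n)\big]\le\binom nk\Big(\frac{k}{8n}\Big)^k\le e^{-k}.
$$
A union bound gives $P[\Omega^c]\le2/b+1/n$. From now on, work on $\Omega$.

**Step 1: the regret controls its variance.** Lemma 1 with $x_i=\pi_i$ and $k_j=w_j$ gives
$$
\mathcal E(\tau):=\sum_i\pi_i(w_{\tau_i}-w_i)=\frac1b\sum_i\sum_{j\in J_i}|\pi_i-\pi_j|. \tag{7}
$$
I claim that every permutation satisfies
$$
\mathcal V(\tau):=\sum_i\pi_i(n_i/b)^2\le C\{\mathcal E(\tau)+d\}. \tag{8}
$$
For $j<b$ and any $i$,
$$
|\pi_i-\pi_j|\ge\frac{\pi_i}{4M}\min\Big\{1,\frac{|T_i-T_j|}{h}\Big\}.
$$
If $T_i\le4h$, this follows directly from (6). If $T_i>4h$, then (6) gives $\pi_j\le\pi(2h)\le(1-\frac1{2M})\pi(4h)\le(1-\frac1{2M})\pi_i$.

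Suppose that $n_i\ge12\log n$. The set $J_i$ lies on one side of $i$, so at least half of its elements satisfy $|j-i|\ge n_i/4$. For these, $|T_i-T_j|/h\ge n_i/(32b)$. Thus
$$
\frac1b\sum_{j\in J_i}|\pi_i-\pi_j|\ge c\,\pi_i(n_i/b)^2.
$$
The remaining indices contribute at most $12(\log n)\,b^{-2}\sum_in_i\le12d$ to $\mathcal V(\tau)$. This proves (8).

**Step 2: the regret of the first stage.** The permutation $\tau(\gamma)$ is determined by the signs of the $H=\binom n2$ numbers $(Z_i-Z_j)^\top\gamma$. Including zero signs, $H$ affine functions of $s$ variables have at most $\sum_{k\le s}2^k\binom Hk\le(1+2H)^s\le n^{2s}$ sign patterns. There are at most $l^s$ supports. So $\Gamma$ generates at most $e^{2d}$ permutations.

Given the $Z_i$, the variables $e_i=1-D_i-\pi_i$ are independent and centred, with $|e_i|\le1$ and variance at most $\pi_i$. Let $c_i(\tau)\in[-1,1]$ be coefficients determined by the $Z_i$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-d}$,
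$$
\Big|\sum_ic_i(\tau)e_i\Big|\le\Big\{6d\sum_ic_i(\tau)^2\pi_i\Big\}^{1/2}+3d\quad\text{for every }\tau\text{ generated by }\Gamma. \tag{9}
$$
Now
$$
0\ge Q(\hat\gamma_n)-Q(\gamma_0)=\mathcal E(\hat\tau)+\sum_i(w_{\hat\tau_i}-w_i)e_i.
$$
By (8) and (9), $\mathcal E(\hat\tau)\le C\{d(\mathcal E(\hat\tau)+d)\}^{1/2}+3d$. So with probability tending to one,
$$
\mathcal E(\hat\tau)\le Cd,\qquad \mathcal V(\hat\tau)\le Cd. \tag{10}
$$

**Step 3: the error of the second stage.** Put $g_i=E[W_i\mid D_i=1,Z_i]$, with $g_i=0$ if $\pi_i=1$, and put $\zeta_i=W_i-D_ig_i$. Then $|g_i|\le M$ and $W_i=m_i-g_ie_i+\zeta_i$. Hence $\hat\theta_n-\theta_0=A_1+\dots+A_5$, where
$$
A_1=\frac1b\sum_iK_im_i-\theta_0,\qquad A_2=\frac1b\sum_i(K_{\hat\tau_i}-K_i)m_i,\qquad A_3=-\frac1b\sum_iK_ig_ie_i,
$$
$$
A_4=-\frac1b\sum_i(K_{\hat\tau_i}-K_i)g_ie_i,\qquad A_5=\frac1b\sum_iK_{\hat\tau_i}\zeta_i.
$$

Since $E|T_i-i/n|\le Cn^{-1/2}$, replacing $m_i$ by $m(i/n)$ changes $A_1$ by $O_p(n^{-1/2})$. The resulting Riemann sum equals $\int_0^1K(u)m(hu)\,du+O(1/b)$. The moment conditions on $K$ then give $A_1=O_p(n^{-1/2}+1/b+h^p)$.

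For $A_2$, apply Lemma 1 with $x_i=m_i$ and $k_j=K_j$. We have $|K_{j+1}-K_j|\le C/b$, and this difference vanishes unless $b/2\le j<b$. For such $j$, $T_j\in[h/16,2h]$. Lemma 2, (7) and (10) yield
$$
|A_2|\le\frac{C}{b^2}\sum_i\sum_{j\in J_i}\big\{h^p+h^{1-\kappa}|\pi_i-\pi_j|\big\}\le C\Big(h^p+\frac{d}{nh^\kappa}\Big).
$$

Given the $Z_i$, the term $A_3$ is centred with variance at most $C\pi(2h)/b\le C/n$. For $A_4$, note that $|(K_{\tau_i}-K_i)g_i|\le Cn_i/b$. Then (9) and (10) give $A_4=O_p(d/b)$.

Since $1/b\le d/b\le d/(nh^\kappa)$, we have shown that
$$
\hat\theta_n-\theta_0=A_5+O_p\Big(n^{-1/2}+h^p+\frac{d}{nh^\kappa}\Big). \tag{11}
$$
Finally, condition on all the pairs $(D_i,Z_i)$. This fixes $\hat\tau$. The $\zeta_i$ are then independent and centred, with variances at most $M^2$. So $A_5=O_p(b^{-1/2})$. ∎

**Proof of Corollary 1.** By (11), it suffices to study $\sqrt b\,A_5$. Let $\eta=(h+d/b)^{1/2}\to0$, and call $i$ *bad* if $D_i=0$ or $\pi_i>\eta$. We have $Q(\hat\gamma_n)\le Q(\gamma_0)=O_p(bh)$. By (10), $\sum_iw_{\hat\tau_i}\pi_i=O_p(bh+d)$. Since $K_j^2\le Cw_j$, it follows that
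$$
\frac1b\sum_{i\text{ bad}}K_{\hat\tau_i}^2=O_p(\eta).
$$
The bad indices therefore contribute $o_p(1)$.

For every other $i$, the conditional law of $\zeta_i$ is that of $U$, conditioned on an event of probability at least $1-\eta$ and then centred. These laws are uniformly square integrable, and their variances tend uniformly to $\sigma^2$. Also $b^{-1}\sum_iK_{\hat\tau_i}^2=b^{-1}\sum_jK_j^2\to\int K^2$. The Lindeberg–Feller theorem, applied conditionally, completes the proof. ∎

### A.3 Proof of Theorem 2

I use Le Cam's bound. Suppose that two laws of the sample, each possibly a mixture of specifications with a common intercept, have intercepts $2\Delta$ apart and total variation distance $v$. Then every estimator errs by at least $\Delta$ with probability at least $(1-v)/2$ under one of the specifications. Pinsker's inequality gives $v\le(\mathrm{KL}/2)^{1/2}$.

Fix a smooth function $\psi$ on $[0,\infty)$ that vanishes on $[1/2,\infty)$ and satisfies
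$$
\psi(0)>0,\qquad \int\psi=0,\qquad |\psi^{(j)}|\le1\quad(0\le j\le p).
$$
In every construction below, the index is uniform on $[0,1]$ and $V=1-R$. Also $\theta_0=E[W^*]$, and $X$ is independent of everything else. For simplicity, $W^*$ is discrete given $Z$. Adding independent centred noise with a smooth density on $[-1,1]$ would give $U$ a density, preserve the assumptions, and not increase $v$.

#### A.3.1 Proof of part (i)

Let $h=(2n)^{-1/(2p+1)}$ and let $R$ be uniform. For $\omega\in\{0,1\}$, let $W^*\in\{-1,1\}$ satisfy $E[W^*\mid R=r]=-\omega h^{p-1}\psi'(r/h)$. Then $\pi(t)=t$ and $m(t)=\omega h^p\psi(t/h)$, so the assumptions hold.

Given $T=t$, the values $W=\pm1$ have probabilities $\{1-t\pm m(t)\}/2$. The $\chi^2$ divergence for one observation is therefore $\int h^{2p}\psi(t/h)^2(1-t)^{-1}dt\le h^{2p+1}$. So $\mathrm{KL}\le1/2$ for the sample, while the intercepts differ by $\psi(0)h^p$. ∎

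#### A.3.2 Proof of part (ii)

For a small constant $c_1>0$, set
$$
h=(c_1d/n)^{1/(p+\kappa)},\qquad a=h^{\alpha_*},\qquad B=\min\{h,\ a^{1-1/\nu}\},\qquad \epsilon=\frac{h^p}{2B}.
$$
Then $B\ge h^p$, so $\epsilon\le1/2$. Also $a/B=h^{\kappa-1}$, which gives
$$
\epsilon ah=\tfrac12h^{p+\kappa}=\frac{c_1d}{2n}. \tag{12}
$$

Let $\Pi(u)=(u+u^2)/2$. Let $\phi$ be the residual from projecting $u$ onto $1$ and $\Pi(u)$ in $L^2[1/2,1]$, scaled so that $|\phi|\le1$. Then
$$
\int_{1/2}^1\phi=\int_{1/2}^1\Pi\phi=0,\qquad c_0:=\frac12\int_{1/2}^1u\,\phi(u)\,du\in(0,1/4). \tag{13}
$$

**Step 1: the disturbances.** The hypotheses are indexed by $\omega=\pm1$. Under both, $R$ has distribution function $\pi(t)=a\Pi(t/h)$ on $[0,h]$, continued linearly from $(h,a)$ to $(1,1)$.

Each individual has a type $\xi$. If $R>h$, then $\xi=3$. Otherwise $\xi\in\{1,2\}$, with
$$
P[R\ge t,\ \xi=1]=q_\omega(t):=a\Big\{\frac{1-t/h}{4}+\omega\epsilon c_0\psi(t/h)\Big\},\qquad 0\le t\le h.
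$$
On $[0,h]$ the density of type 1 lies between $a/(8h)$ and $3a/(8h)$, while $\pi'\ge a/(2h)$. So this law is well defined, and each of types 1 and 2 has density at least $a/(8h)$ there.

For types 1, 2 and 3, let $W^*$ equal $B/a$, $0$ and $B(1-h)/\{4h(1-a)\}$ respectively. Direct substitution gives, on all of $[0,1]$,
$$
m_\omega(t)=\frac{B(1-t)}{4h}+\frac{\omega c_0}{2}h^p\psi(t/h).
$$
The two intercepts differ by $c_0\psi(0)h^p$.

The four parts of Assumption 2 hold as follows.

- (a) This follows from the last display and $B\le h$.
- (b) Type 1 contributes at most $(B/a)^\nu a\le1$ to $E|W^*|^\nu$. It contributes only when $t\le h$, in which case $P[R\ge t]\ge1/2$. The other types have $|W^*|\le1$. So the conditional moment is at most 3.
- (c) We have $\pi'\le2$.
- (d) On $[0,h]$, $\pi(t)\ge at/(2h)\ge t^{\alpha_*}/2$. On $[h,1]$, $\pi$ is a chord of the convex function $t^{\alpha_*}$ and lies above it. The ratio $\pi(t)/t$ is continuous and is nondecreasing on both intervals.

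**Step 2: the covariates.** Let $L=\lfloor(l-1)/(2s)\rfloor$. Draw a latent variable $S$ such that $hS$ has density $1+\epsilon$ on $[0,h/2]$, $1-\epsilon$ on $(h/2,h]$, and $1$ on $(h,1]$. Given $S$, draw independent candidate ranks $T_{\omega j}$, for $\omega=\pm1$ and $1\le j\le L$, as follows.

- If $S>1/2$, then $T_{\omega j}=hS$.
- If $S\le1/2$, then with probability $1/(1+\epsilon)$ the candidate *stays* at $hS$. Otherwise it *moves* to $hS'$, where $S'$ has density $2\{1+\omega\psi(S)\phi(u)\}$ on $[1/2,1]$.

Since $\int\psi=0$, the moving mass $\epsilon h/2$ is spread uniformly over $[h/2,h]$. Every $T_{\omega j}$ is therefore uniform on $[0,1]$.

Independently, draw $G$ uniformly from $\{1,\dots,s\}$ and draw the first entry $Z^{(1)}$ of $Z$ uniformly from $[0,1]$. The next $2sL$ entries of $Z$ are
$$
Z^{(g,\omega,j)}=1\{G=g\}\,(1-T_{\omega j}-Z^{(1)}).
$$
Any remaining entries are independent uniform variables. All of these are independent of $(R,\xi)$, and the law of $Z$ is the same under every hypothesis.

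Given $\omega$ and $(j_1,\dots,j_s)\in\{1,\dots,L\}^s$, let $\gamma_0$ have ones in the first position and in the positions $(g,\omega,j_g)$, and zeros elsewhere. Then $Z^\top\gamma_0=1-T_{\omega j_G}$ is uniform, and $T=T_{\omega j_G}$. Paired with the disturbances of hypothesis $\omega$, this is a member of $\Psi_n$.

**Step 3: the hypotheses agree on average.** Reveal $G$, $S$, all the candidate ranks and $O=D\xi$ to the estimator. This can only help it, since $O$ determines $(D,W)$. Let $f_\omega(o\mid t)$ be the law of $O$ at true rank $t$. For $t\le h$, its values at $o=0,1,2,3$ are
$$
\pi(t),\qquad q_\omega(t),\qquad a-\pi(t)-q_\omega(t),\qquad 1-a.
$$
I claim that
$$
\bar f(o\mid S):=E[f_\omega(o\mid T_{\omega j})\mid S]\quad\text{does not depend on }\omega. \tag{14}
$$
For $S>1/2$, this holds because $\psi$ vanishes there. For $S\le1/2$, the mean of $\pi(T_{\omega j})$ is free of $\omega$ because $\int\Pi\phi=0$. The part of the mean of $q_\omega(T_{\omega j})$ that involves $\omega$ is
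$$
\frac{a\,\omega\epsilon\,\psi(S)}{1+\epsilon}\Big\{c_0+2\int_{1/2}^1\frac{1-u}{4}\,\phi(u)\,du\Big\},
$$
which is zero by (13). This proves (14).

Let $P_*$ be the law with the same covariates in which $O$ is drawn from $\bar f(\cdot\mid S)$, independently of everything else given $S$. By (14), one reference law $P_*$ serves for both values of $\omega$.

Fix $\omega$. Put $\lambda_j=f_\omega(O\mid T_{\omega j})/\bar f(O\mid S)$ and $\rho=2/(2+\delta)$. I next show that
$$
\chi:=E_*[\lambda_j^{1+\rho}]-1\le C\epsilon ah. \tag{15}
$$
The number $\chi$ is the mean of $\lambda_j^\rho-1$ when $O$ is drawn from $f_\omega(\cdot\mid T_{\omega j})$. We have $\lambda_j=1$ unless $S\le1/2$ and $O\ne3$. When $S\le1/2$, the event $O\ne3$ has conditional probability $a$ whatever the rank.

The candidate stays with probability $h/2$, and then $\lambda_j\le1+\epsilon$. This case contributes at most $\epsilon ah/2$.

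It moves with probability $\epsilon h/2$, and $S$ is then uniform on $[0,1/2]$. By Step 1, $f_\omega(o\mid hS)\ge aS/8$ for $o=0,1,2$. Hence $\bar f(o\mid S)\ge aS/12$ and $\lambda_j\le12/S$. Since $\rho<1$, $S^{-\rho}$ is integrable, and this case contributes at most $C\epsilon ah$. This proves (15).

**Step 4: the true index cannot be found.** Let $\bar P_\omega$ be the law of the sample when $j_1,\dots,j_s$ are drawn independently and uniformly. Mixing over sparse supports is a standard device (see, for example, Cai and Guo, 2017). The fractional-moment bound used below comes from channel resolvability (Hayashi, 2011). It avoids the logarithm that a second moment would produce near $S=0$.

Let $\Lambda_{gj}$ be the product of the ratios $\lambda_j$ over the observations with $G=g$, and let $\bar\Lambda_g=L^{-1}\sum_j\Lambda_{gj}$. The density of $\bar P_\omega$ with respect to $P_*^n$ is $\prod_g\bar\Lambda_g$. Under $P_*^n$, given all the triples $(G_i,S_i,O_i)$, the $\Lambda_{gj}$ are independent with mean one. Symmetry, conditional Jensen's inequality and the bound $\log(1+x)\le x^\rho/\rho$ now give
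$$
\begin{aligned}
\mathrm{KL}(\bar P_\omega,P_*^n)&=s\,E_*[\Lambda_{11}\log\bar\Lambda_1]\le s\,E_*\big[\Lambda_{11}\log(1+\Lambda_{11}/L)\big]\\
&\le\frac{s}{\rho L^\rho}E_*[\Lambda_{11}^{1+\rho}]=\frac{s}{\rho L^\rho}\Big(1+\frac{\chi}{s}\Big)^n\le\frac{s}{\rho L^\rho}(nl)^{Cc_1}.
\end{aligned}
$$
The last step uses (12) and (15).

Put $A=l/s^2\ge n^\delta$. Since $s\le n\le A^{1/\delta}$, $L\ge l/(4s)$ and $(1-\rho)/\delta=\rho/2$,
$$
sL^{-\rho}\le4s^{1-\rho}A^{-\rho}\le4A^{-\rho/2},\qquad nl\le A^{1+3/\delta}.
$$
For small $c_1$, the divergence therefore tends to zero for each $\omega$. By the triangle inequality, so does the total variation distance between $\bar P_1$ and $\bar P_{-1}$. Their intercepts differ by $c_0\psi(0)(c_1d/n)^{p/(p+\kappa)}$, and Le Cam's bound completes the proof. ∎

### A.4 Proof of Theorem 3

The stated bandwidth satisfies $h\to0$ and $b/d\to\infty$. It also satisfies $(nh)^{-1/2}\le h^p$, $d/(nh^\kappa)\le h^p$ and $h^p\le Cr_n$. The first claim follows from Theorem 1.

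If $\gamma_0$ is known, use it in (4) with $h\asymp n^{-1/(2p+1)}$. Then $A_2=A_4=0$, and the bounds on $A_1$, $A_3$ and $A_5$ give the second claim. ∎

### A.5 Proof of Theorem 4

In $\Psi_n^{\rm MI}$, mean independence and Hölder's inequality give
$$
|E[W\mid Z]-\theta_0|\le M\pi(T)^{1-1/\nu}. \tag{16}
$$
In particular $m(0)=\theta_0$.

**Part (i).** Use $\gamma_0$ in (4) with $h\asymp n^{-1/(2p+1)}$. The error is $A_1+b^{-1}\sum_iK_i(W_i-m_i)$. The bound on $A_1$ is unchanged. Given the $T_i$, the second term is centred with variance at most $C/b$.

**Part (ii).** It suffices to take $l=2$, since further covariates can be independent noise. Put
$$
a=n^{-\nu/(3\nu-2)},\qquad \Delta=a^{1-1/\nu}/8,\qquad I=(a,1/2).
$$
Add to $\psi$ an $O(a)$ multiple of a fixed smooth bump supported in $(1/4,1/2)$, so that the result $\psi_a$ satisfies $\int_I\psi_a=0$. For large $n$, $|\psi_a^{(j)}|\le2$ for $0\le j\le p$.

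Let $T^0$ be uniform on $[0,1]$. Let $T^1=T^0$ if $T^0\notin I$, and otherwise let $T^1$ be an independent uniform draw from $I$. Set
$$
Z=\big(1-T^0,\ \sqrt n\,(T^0-T^1)\big)^\top,\qquad \gamma_0=(1,\ \omega/\sqrt n)^\top,\qquad\omega\in\{0,1\}.
$$
Under hypothesis $\omega$, the index is $1-T^\omega$ and $T=T^\omega$.

Give $R$ density $1$ on $[0,a]$, $0$ on $I$ and $2(1-a)$ on $[1/2,1]$. Then $\pi(T^0)=\pi(T^1)$; write $\pi$ for this common value. Let $\theta^\omega=\omega\Delta\psi(0)$, and define
$$
\mu_\omega(Z)=\begin{cases}\omega\Delta\psi_a(T^0),&T^0\le a,\\ \Delta\psi_a(T^1),&T^0\in I,\\ 0,&T^0\ge1/2.\end{cases}
$$
When $D=1$, let $W^*\in\{-1,1\}$ have conditional mean $\mu_\omega/(1-\pi)$. When $D=0$, let $W^*=(\theta^\omega-\mu_\omega)/\pi$.

Then $E[W^*\mid Z]=\theta^\omega$ and $E[W\mid Z]=\mu_\omega$. Because $\int_I\psi_a=0$, we obtain $m(t)=\omega\Delta\psi_a(t)$, which satisfies Assumption 2(a).

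Non-participants contribute $|\theta^\omega-\mu_\omega|^\nu\pi^{1-\nu}$ to $E[|W^*|^\nu\mid Z]$. If $T^0\le a$, this is at most $(2\Delta)^\nu$, since $\pi=T^0$ and $|\theta^\omega-\mu_\omega|\le2\Delta T^0$. Otherwise it is at most $(3\Delta)^\nu a^{1-\nu}\le1$. Both specifications therefore belong to $\Psi_n^{\rm MI}$.

The two observed laws differ only on $\{T^0\le a,\ D=1\}$, and their $\chi^2$ divergence is at most $8a\Delta^2=1/(8n)$. The intercepts differ by $\psi(0)n^{-(\nu-1)/(3\nu-2)}/8$. Le Cam's bound proves (ii).

The gap in the support of $R$ is inessential. One may replace $(W^*,R)$, with probability $n^{-2}$, by $\theta^\omega$ and a uniform draw. This preserves the assumptions and moves each sample law by at most $1/n$ in total variation.

**Part (iii).** Keep the first stage (3), and use
$$
\tilde\theta_n=\frac{\sum_iw_{\hat\tau_i}W_i}{\sum_jw_j}.
$$
Assumption 2(c) gives $Q(\hat\gamma_n)\le Q(\gamma_0)=O_p(bh)$. Inequality (9) still holds. Applied with $c_i(\tau)=w_{\tau_i}$, it gives $\sum_iw_{\hat\tau_i}\pi_i=O_p(bh+d)$.

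By (16), $|g_i-\theta_0|\le2M\pi_i^{1-1/\nu}$. Write $W_i-\theta_0=\zeta_i+(g_i-\theta_0)-(1-D_i)g_i$. The weighted average of the first term is bounded in the same way as $A_5$. That of the second is bounded by Jensen's inequality, and that of the third by $CQ(\hat\gamma_n)/b$. Thus
$$
\tilde\theta_n-\theta_0=O_p\big(b^{-1/2}+(h+d/b)^{1-1/\nu}\big).
$$
Here $d\asymp\log n$. Take $h\asymp n^{-\nu/(3\nu-2)}$ if $\nu>2$, and $h\asymp(\log n/n)^{1/2}$ if $\nu=2$. In both cases $d/b=O(h)$, and the stated rates follow. ∎

## References

Andrews, D. W. K., and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies* 65, 497–517.

Arulampalam, W., V. Corradi, and D. Gutknecht (2023). Intercept estimation in nonlinear selection models. *Econometric Theory*, doi:10.1017/S0266466623000105.

Cai, T. T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45, 615–646.

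Cavanagh, C., and R. P. Sherman (1998). Rank estimators for monotonic index models. *Journal of Econometrics* 84, 351–381.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Clémençon, S., and N. Vayatis (2007). Ranking the best instances. *Journal of Machine Learning Research* 8, 2671–2699.

Goh, C. (2017). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423, version of September 2018.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35, 303–316.

Hayashi, M. (2011). Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Transactions on Information Theory* 57, 3989–4001.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

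Heckman, J. J. (1990). Varieties of selection bias. *American Economic Review* 80(2), 313–318.

Khan, S., and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Mammen, E., C. Rothe, and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics* 40, 1132–1170.

Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1348–1360.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics* 12, 917–926.

Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand, and Y. Xie (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

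Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association* 76, 658–662.

Zhu, Y. (2014). High-dimensional semiparametric selection models: estimation theory with an application to the retail gasoline market. arXiv:1411.0800.
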